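# Temporal-difference learning with moving tangent spaces: lazy training with resets and a sharp angle law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the lazy regime, Temporal-Difference (TD) learning with a nonlinear model converges because the tangent space of the model stays fixed. For the same reason, an under-parametrized lazy model generally misses the value function. We ask how the tangent space may be moved without losing convergence. We let the point around which the model is trained jump according to a Markov chain, as when a fresh network is added or a neuron is redrawn. Let $\beta$ be the sector angle of the TD operator and $\theta$ that of the chain of resets. Each vanishes exactly when the corresponding chain is reversible. If
$$2\beta+\theta<\pi/2$$
and the tangent spaces jointly span, we prove convergence to the exact value function, for any number of parameters and any reset rate. On finite state spaces the convergence is exponential and persists at finite scaling. On general state spaces it holds in time average, with a rate, for value functions in the Hilbert space of the mean tangent kernel. The condition is sharp for every finite Markov reward process: when the inequality is reversed, there are resets of angle $\theta$ under which the mean squared error grows exponentially.

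## 1. Introduction

Value functions in reinforcement learning are commonly represented by neural networks and trained by TD learning. The TD update is not a gradient unless the environment is reversible, and with a nonlinear model it can diverge. In the spiral example of Tsitsiklis and Van Roy (1997), the tangent line of the model turns steadily in one direction, and the rotational part of the update carries the prediction to infinity.

Agazzi and Lu (2021) showed that the lazy scaling of Chizat, Oyallon and Bach (2019) removes this instability. The scaling freezes the tangent space, and training converges even on the spiral. In the under-parametrized case, however, the limit is only as accurate as the initial tangent space permits. They contrast this with the mean-field regime, where the features move and the limit is optimal if it exists, but convergence is not established.

Their results suggest a third option: be lazy repeatedly. Train lazily for a while, keep what has been learned, move to a new point in parameter space, and continue from there. Each stage is stable, and together the stages explore more than one tangent space. For regression this is harmless, since every stage decreases the same loss. For TD there is no common loss, and the spiral shows that some motions of the tangent space must fail. The goal of this paper is to determine which motions are safe.

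**Related Works.** Convergence of TD with a changing tangent kernel is known for reversible environments (Ollivier, 2018). It is also known when the condition number of the kernel stays below a reversibility coefficient of the environment (Brandfonbrener and Bruna, 2020), which requires at least as many parameters as states. Bounds for networks near initialization (Cai et al., 2019; Cayci et al., 2021) need the width to grow with the accuracy. In the mean-field regime, Zhang et al. (2020) obtain a bound with an additional term that is inversely proportional to the scaling. Settai, Kozuno and Ito (2026) prove convergence of noisy TD to a regularized fixed point when the regularization is strong enough.

Adding a fresh network with zero initial output to a frozen one is the plasticity injection of Nikishin et al. (2023). Sokar et al. (2023) and Dohare et al. (2024) redraw individual neurons. Our scheme is an idealization of these procedures. It is also related to boosted fitted Q-iteration (Tosatto et al., 2017) and to kernel methods that resample their features (Dai et al., 2014).

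Mathematically, the closest work concerns random subspace corrections for linear equations. That theory uses a symmetric energy which decreases at each step (Gower and Richtárik, 2015; Griebel and Oswald, 2018), or generalized diagonal dominance for coordinate updates (Frommer and Szyld, 2023). Neither is available here. Random switching between stable linear flows can be unstable (Benaïm et al., 2014).

We borrow three standard tools: conditional second moments from the theory of Markov jump linear systems (Costa, Fragoso and Todorov, 2013), the addition of sector angles under tensor products (see Wang et al., 2020), and the continuation of positive resolvents (Arendt et al., 2011, §3.11).

**Contributions.** We study on-policy TD($\lambda$) in the lazy regime, with resets driven by a stationary Markov chain.

1. On finite state spaces, we prove exponential convergence to the exact value function when $2\beta+\theta<\pi/2$. The same holds for arbitrary angles if the resets mix faster than a threshold that is independent of the number of states and of the conditioning of the kernel. Both results extend to the nonlinear model at a fixed finite scaling, with no rank assumption on the individual Jacobians.
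2. We prove that the angle condition is sharp for every finite environment. For TD(0) with reversible resets, the critical discount factor over all environments is $1/\sqrt2$. Above it, divergence can be almost sure.
3. On general state spaces, we bound the time-averaged error in terms of the spectrum of the mean tangent kernel. The bound tends to zero at a fixed number of trainable parameters.

**Organization of the paper.** Section 2 introduces the dynamics and the two angles. Sections 3 and 4 treat finite and general state spaces. Section 5 contains the divergent example and applications to networks, and Section 6 discusses open questions. The remaining proofs are in the appendix.

## 2. Markov reward processes, lazy training and resets

Let $(\mathcal S,P,r,\gamma)$ be a Markov reward process (MRP) with bounded rewards, discount factor $\gamma\in(0,1)$ and value function $V^*$.

**Assumption 1.** The kernel $P$ has an invariant probability measure $\mu$ of full support, and $\mathcal F=L^2(\mathcal S,\mu)$ is separable.

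Norms and adjoints on $\mathcal F$ refer to $\mu$. For $\lambda\in[0,1)$, the TD($\lambda$) operator $T^\lambda$ satisfies (Tsitsiklis and Van Roy, 1997)
$$T^\lambda v-v=-A(v-V^*),\qquad A=(I-\gamma P)(I-\gamma\lambda P)^{-1},\qquad \|I-A\|\le\gamma_\lambda:=\frac{\gamma(1-\lambda)}{1-\gamma\lambda}.$$
With $m=1-\gamma_\lambda$, it follows that
$$\|A\|\le2,\qquad \langle e,Ae\rangle\ge m\|e\|^2,\qquad \|A^{-1}\|\le\frac1m,\qquad \langle y,A^{-1}y\rangle\ge\frac12\|y\|^2. \tag{1}$$
For the last inequality, expand $\|e-Ae\|^2\le\|e\|^2$ with $y=Ae$.

**Assumption 2.** The model $w\mapsto V_w$ from $\mathbb R^p$ to $\mathcal F$ is differentiable, and $DV$ is $L$-Lipschitz.

The tangent kernel at $w$ is the operator $K_w=DV_wDV_w^*$ on $\mathcal F$. Its range is the tangent space of the model.

### 2.1 Lazy training with resets

Let $0=t_0<t_1<\cdots$ be the times of a Poisson process of rate $\nu>0$. Let $(u_t)$ be a process in $\mathbb R^p$, called the *anchor*, which jumps at these times according to a Markov kernel $J$.

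**Assumption 3.** The kernel $J$ has an invariant probability measure $\pi$, and $u_0\sim\pi$. There are $g>0$ and $\Lambda<\infty$ such that
$$\langle f,(I-J)f\rangle_\pi\ge g\operatorname{Var}_\pi f\quad\text{for all } f\in L^2(\pi),\qquad \|K_u\|\le\Lambda\quad\text{for $\pi$-a.e. }u.$$

Start from a deterministic prediction $v_0$. At time $t_n$, freeze the current prediction and set $w(t_n)=u_{t_n}$. On $[t_n,t_{n+1})$, run the scaled TD dynamics of Agazzi and Lu:
$$v_t=v_{t_n}+\alpha\,(V_{w(t)}-V_{u_t}),\qquad \dot w=\frac1\alpha DV_w^*\,(T^\lambda v_t-v_t). \tag{2}$$
The prediction is continuous across resets, and the error $e_t=v_t-V^*$ satisfies $\dot e=-K_{w(t)}Ae$. As $\alpha\to\infty$ the parameters remain at the anchor, and we obtain the *lazy limit*
$$\dot e_t=-K_{u_t}Ae_t. \tag{3}$$

We write $\bar K=\int K_u\,\pi(du)$ for the mean kernel. It is injective exactly when no nonzero function is orthogonal to almost every tangent space. This can hold even when $p=1$.

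### 2.2 Two angles

Let $M$ be a bounded operator on a real Hilbert space with $\langle f,Mf\rangle\ge0$. Its *angle* is the smallest $\varphi\in[0,\pi/2]$ such that the numerical range of its complexification lies in the sector $\{|\arg z|\le\varphi\}$. If $\varphi<\pi/2$, then (Kato, 1980, Theorem VI.3.2)
$$M=H^{1/2}(I+N)H^{1/2},\qquad H=\tfrac12(M+M^*),\qquad N^*=-N,\qquad\|N\|=\tan\varphi. \tag{4}$$

Let $\beta$ be the angle of $A$ on $\mathcal F$, and let $\theta$ be the angle of $I-J$ on $L^2(\pi)$. Both are less than $\pi/2$, since $\sin\beta\le\gamma_\lambda$ and $\tan\theta\le1/g$. We have $\beta=0$ exactly when $P$ is reversible, and $\theta=0$ exactly when $J$ is reversible. Set
$$\eta=1-\tan^2\beta-2\tan\beta\tan\theta=\frac{\cos(2\beta+\theta)}{\cos^2\beta\,\cos\theta}. \tag{5}$$

Our convergence results hold under either of two conditions:

- **(A)** $2\beta+\theta<\pi/2$, equivalently $\eta>0$;
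- **(B)** $\nu g\ge64\Lambda/m^2$.

Assumptions 1–3 are in force throughout. Positive constants $c,c_0,C,C_0$ depend only on $m$, $\Lambda$, $\nu g$ and, under (A), on $\eta$.

## 3. Finite state spaces

Let $|\mathcal S|=d$, and let $\kappa$ be the smallest eigenvalue of $\bar K$. The case of interest is $p<d$, where every individual kernel $K_u$ is singular.

**Theorem 1 (Convergence).** *Assume $\kappa>0$ and either (A) or (B). Then the solution of (3) satisfies, with $\rho=c\kappa$,*
$$\mathbb E\,\sup_{t\ge0}\,e^{\rho t}\|e_t\|^2\le\frac{4\Lambda\sqrt d}{\rho}\,\|e_0\|^2.$$

In particular, the error decays exponentially both almost surely and in mean square. The nonlinear model inherits the almost sure convergence, with no residual error in $1/\alpha$.

**Theorem 2 (Finite scaling).** *Under the hypotheses of Theorem 1, there are almost surely finite random variables $\alpha_0,\Xi$, determined by the resets, with the following property. For every $e_0$ and every $\alpha>\alpha_0\|e_0\|$, the solution of (2) exists for all times and*
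$$\|v_t-V^*\|\le2\,\Xi\,\|e_0\|\,e^{-\rho t/4}.$$

Condition (A) cannot be improved for any environment.

**Theorem 3 (Sharpness).** *Fix a finite MRP and $\lambda$, with angle $\beta$.*

1. *Let $\theta\in[0,\pi/2)$ satisfy $2\beta+\theta>\pi/2$. There are a smooth model with $d-1$ parameters and a reset chain of angle $\theta$, with $\kappa>0$, such that for all small $\nu$ the solution of (3) has exponentially growing $\mathbb E\|e_t\|^2$.*
2. *If $\beta>\pi/4$, there is such a model with independent resets for which, for all small $\nu$, $\|e_t\|$ grows exponentially almost surely.*

*Both statements hold for every $e_0$ outside two hyperplanes.*

Theorem 2 is proved in Appendix A.2, and Theorem 3 in Section 5.1 and Appendix A.3. We now prove Theorem 1.

### 3.1 The second moment

In general no norm decreases along all the flows $\dot e=-K_uAe$, as Section 5.1 will show. We therefore study the conditional second moment
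$$\Sigma_t(u)=\mathbb E[\,e_t\otimes e_t\mid u_t=u\,].$$
This subsection does not use the finiteness of $\mathcal S$.

Let $\mathcal H$ be the Hilbert space of $\pi$-square-integrable functions with values in the symmetric Hilbert–Schmidt operators on $\mathcal F$. Its inner product is $\langle Z,Z'\rangle=\int\operatorname{tr}(ZZ')\,d\pi$. Let $\mathcal H_+$ be the self-dual cone of functions with positive semidefinite values. Write $\bar Z=\int Z\,d\pi$ and $\tilde Z=Z-\bar Z$.

Apply the generator of $(u_t,e_t)$ to the test functions $\langle e,G(u)e\rangle$, with $G\in\mathcal H$ bounded. This gives $\Sigma_t=e^{-t\mathcal G}\Sigma_0$, where
$$\mathcal G=\nu(I-J^*)+\mathcal D,\qquad (\mathcal DZ)(u)=K_uAZ(u)+Z(u)A^*K_u. \tag{6}$$
Here $J^*$ is the adjoint of $J$ in $L^2(\pi)$, which is again a Markov operator. The operator $\mathcal G$ is bounded. Both $e^{-t\nu(I-J^*)}$ and $e^{-t\mathcal D}$ preserve $\mathcal H_+$, the latter because it acts by congruence. By the Lie product formula, so does $e^{-t\mathcal G}$.

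The main step is to test $\mathcal GZ$ against $AZA^*$. For $Z=\Sigma_t$, this test function is the second moment of the TD error. Training always contributes with a favorable sign, and the resets do so under (A).

**Lemma 4 (Coercivity).** *Assume (A) or (B). There is a linear map $\mathcal B$ on $\mathcal H$ with $\|\mathcal B\|\le4$ and $\overline{\mathcal BZ}=A\bar ZA^*$ such that*
$$\langle Z,\mathcal BZ\rangle\ge m^2\|Z\|^2\qquad(Z\in\mathcal H_+), \tag{7}$$
$$\langle\mathcal GZ,\mathcal BZ\rangle\ge c_0\Big(\|\tilde Z\|^2+\|A\bar ZA^*\bar K^{1/2}\|_{\rm HS}^2\Big)\qquad(Z\in\mathcal H). \tag{8}$$

*Proof.* Put $Y=AZA^*$ and $E=\int\|Y(u)K_u^{1/2}\|_{\rm HS}^2\,\pi(du)$.

*The training term.* Since $AZ=Y(A^*)^{-1}$, the bounds (1) give
$$\langle\mathcal DZ,Y\rangle=2\int\operatorname{tr}\big(K_u^{1/2}Y(A^*)^{-1}YK_u^{1/2}\big)\,d\pi\ge E,\qquad \|\mathcal DZ\|\le\frac{2\sqrt{\Lambda E}}m. \tag{9}$$

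*Case (A).* Take $\mathcal BZ=Y$. Regard $\mathcal H$ as a subspace of $L^2(\pi)\otimes\mathcal F\otimes\mathcal F$, so that
$$\langle(I-J^*)Z,Y\rangle=\langle Z,((I-J)\otimes A\otimes A)Z\rangle.$$
Factor $I-J$ and $A$ as in (4), with parts $(H_J,N_J)$ and $(H,N)$. A tensor product containing an odd number of skew factors is skew. Hence the symmetric part of $(I+N_J)\otimes(I+N)\otimes(I+N)$ is
$$I+I\otimes N\otimes N+N_J\otimes N\otimes I+N_J\otimes I\otimes N\ \succeq\ \eta I.$$
It follows that
$$\langle(I-J^*)Z,Y\rangle\ge\eta\,\langle Z,(H_J\otimes H\otimes H)Z\rangle\ge\eta gm^2\|\tilde Z\|^2.$$
Together with (9), this yields
$$\langle\mathcal GZ,\mathcal BZ\rangle\ge\tfrac12E+b\|\tilde Z\|^2 \tag{10}$$
with $b=\nu g\eta m^2$.

*Case (B).* Take $\mathcal BZ=\bar Y+4\tilde Z$. The function $(I-J^*)Z$ has mean zero, so the resets contribute at least $4\nu g\|\tilde Z\|^2$. Also $\|\mathcal BZ-Y\|=\|4\tilde Z-\tilde Y\|\le8\|\tilde Z\|$. By (9),
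$$\langle\mathcal DZ,\mathcal BZ\rangle\ge E-\frac{16\sqrt{\Lambda E}}m\|\tilde Z\|\ge\frac E2-\frac{128\Lambda}{m^2}\|\tilde Z\|^2.$$
Thus (10) holds with $b=2\nu g$.

*Conclusion.* In both cases $\|\mathcal B\|\le4$, and
$$\|\bar Y\bar K^{1/2}\|_{\rm HS}^2=\int\|\bar YK_u^{1/2}\|_{\rm HS}^2\,d\pi\le2E+2\Lambda\|\tilde Y\|^2\le2E+32\Lambda\|\tilde Z\|^2.$$
So (10) implies (8) with $c_0=\min\{1/4,\ b/(1+32\Lambda)\}$.

For a positive semidefinite Hilbert–Schmidt operator $X$,
$$\operatorname{tr}(XAXA^*)=\|X^{1/2}AX^{1/2}\|_{\rm HS}^2\ge\|X^{1/2}HX^{1/2}\|_{\rm HS}^2\ge m^2\|X\|_{\rm HS}^2.$$
Apply this to $X=Z(u)$ under (A), and to $X=\bar Z$ under (B), to obtain (7). ∎

The map $\mathcal B$ is not symmetric, so Lemma 4 does not say that $\langle\Sigma_t,\mathcal B\Sigma_t\rangle$ decreases. It controls the resolvent of $\mathcal G$ on the real axis. By positivity, this is enough.

**Lemma 5 (Positive resolvents).** *Let $\sigma_1\in\mathbb R$. Suppose that $\|Z\|\le M\|(\sigma+\mathcal G)Z\|$ for all $\sigma\ge\sigma_1$ and $Z\in\mathcal H_+$. Then for $\sigma\ge\sigma_1$ the inverse $(\sigma+\mathcal G)^{-1}$ exists and preserves $\mathcal H_+$, and*
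$$\langle G,(\sigma+\mathcal G)^{-1}X\rangle=\int_0^\infty e^{-\sigma t}\langle G,e^{-t\mathcal G}X\rangle\,dt\qquad(G,X\in\mathcal H_+). \tag{11}$$

The short proof is in Appendix A.1.

### 3.2 Proof of Theorem 1

By (1), $\|A\bar ZA^*\bar K^{1/2}\|_{\rm HS}^2\ge\kappa m^4\|\bar Z\|_{\rm HS}^2$. Since $\kappa\le\Lambda$, inequality (8) gives
$$\langle\mathcal GZ,\mathcal BZ\rangle\ge8\rho\|Z\|^2,\qquad\rho:=\frac{c_0m^4\kappa}{8\max\{1,\Lambda\}}.$$
Let $\sigma\ge-\rho$ and $Z\in\mathcal H_+$. We have $0\le\langle Z,\mathcal BZ\rangle\le4\|Z\|^2$, so
$$4\rho\|Z\|^2\le\langle(\sigma+\mathcal G)Z,\mathcal BZ\rangle\le4\|(\sigma+\mathcal G)Z\|\,\|Z\|.$$
Lemma 5 therefore applies with $\sigma_1=-\rho$ and $M=1/\rho$. Taking $G=I$ and $X=e_0\otimes e_0$ in (11), we get
$$\int_0^\infty e^{\rho t}\,\mathbb E\|e_t\|^2\,dt\le\frac{\sqrt d}\rho\|e_0\|^2.$$
Along every path, $\frac d{dt}\|e_t\|^2\ge-4\Lambda\|e_t\|^2$. Hence
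$$e^{\rho t}\|e_t\|^2\le4\Lambda\int_t^\infty e^{\rho t'}\|e_{t'}\|^2\,dt'.$$
Take the supremum over $t$ and then the expectation. ∎

## 4. General state spaces

When $\mathcal F$ is infinite-dimensional, $\bar K$ has no positive lower bound, because its eigenvalues $\kappa_i$ satisfy $\sum_i\kappa_i\le p\Lambda$. We assume instead that the initial error lies in the range of $\bar K^{1/2}$. For $v_0=0$, this says that $V^*$ belongs to the reproducing kernel Hilbert space of the mean kernel.

**Theorem 6 (General state spaces).** *Assume (A) or (B), and let $e_0=\bar K^{1/2}h$ with $h\in\mathcal F$. Then the solution of (3) satisfies, for all $T>0$,*
$$\frac1T\int_0^T\mathbb E\|e_t\|^2\,dt\le C\left[\frac{\|h\|^2}T+\|e_0\|\,\|h\|\Big(\sum_i\min\{\kappa_i,1/T\}\Big)^{1/2}\right].$$
*The right side tends to zero as $T\to\infty$.*

For example, if $\kappa_i=O(i^{-a})$ with $a>1$, the bound is $O(T^{-(a-1)/(2a)})$.

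Lemma 4 controls Hilbert–Schmidt norms, whereas the mean squared error is a trace. This is the source of the factor $\sqrt d$ in Theorem 1. To remove it, we compare (3) with TD for the fixed kernel $\bar K$. The difference is driven by a trace class term, because each $K_u$ has finite rank.

**Lemma 7 (The mean kernel).** *For every $\gamma$ and $\lambda$, the semigroup $U_t=e^{-t\bar KA}$ satisfies $\|U_t\|\le C_0$ for all $t\ge0$, and*
$$\int_0^\infty\|U_t\bar K^{1/2}f\|^2\,dt\le\frac{\|f\|^2}{2m}\qquad(f\in\mathcal F).$$

This lemma is proved in Appendix B.

*Proof of Theorem 6.* By (7) and (8), $\sigma m^2\|Z\|\le4\|(\sigma+\mathcal G)Z\|$ on $\mathcal H_+$ for $\sigma>0$. So Lemma 5 applies with any $\sigma_1>0$. Set $\sigma=1/T$ and $Z=(\sigma+\mathcal G)^{-1}(e_0\otimes e_0)$. Summing (11) over an orthonormal basis gives
$$\operatorname{tr}\bar Z=\int_0^\infty e^{-\sigma t}\,\mathbb E\|e_t\|^2\,dt. \tag{12}$$

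*The fluctuating part.* Let $y=\|A\bar ZA^*\bar K^{1/2}\|_{\rm HS}$. Pairing the equation for $Z$ with $\mathcal BZ$, we obtain
$$c_0(\|\tilde Z\|^2+y^2)\le\langle e_0,A\bar ZA^*e_0\rangle\le\|e_0\|\,\|h\|\,y.$$
Maximizing over $y$ yields a bound that is independent of $\sigma$:
$$\|\tilde Z\|\le\frac{\|e_0\|\,\|h\|}{2c_0}. \tag{13}$$

*The mean.* Integrating the equation for $Z$ against $\pi$ gives
$$\sigma\bar Z+\bar KA\bar Z+\bar ZA^*\bar K=e_0\otimes e_0-F-F^*,\qquad F=\int K_uA\tilde Z(u)\,\pi(du).$$
Since $U_t$ is bounded, the solution is
$$\bar Z=\int_0^\infty e^{-\sigma t}\,U_t(e_0\otimes e_0-F-F^*)U_t^*\,dt. \tag{14}$$
The operator $F$ is trace class, because $\|K_u\|_{\rm HS}\le\sqrt p\,\Lambda$. Moreover, $K_u^2\preceq\Lambda K_u$ implies $\int\|U_tK_u\|_{\rm HS}^2\,d\pi\le\Lambda\|U_t\bar K^{1/2}\|_{\rm HS}^2$. By Cauchy–Schwarz,
$$|\operatorname{tr}(U_tFU_t^*)|\le2C_0\sqrt\Lambda\,\|U_t\bar K^{1/2}\|_{\rm HS}\,\|\tilde Z\|. \tag{15}$$

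Apply both bounds of Lemma 7 to each eigenvector of $\bar K$. With Jensen's inequality, this gives
$$\sigma\int_0^\infty e^{-\sigma t}\|U_t\bar K^{1/2}\|_{\rm HS}\,dt\le\Big(\sum_i\min\Big\{C_0^2\kappa_i,\ \frac\sigma{2m}\Big\}\Big)^{1/2}. \tag{16}$$
Lemma 7 also gives $\sigma\int_0^\infty\|U_te_0\|^2dt\le\sigma\|h\|^2/(2m)$.

Take the trace in (14) and insert (13), (15) and (16). This bounds $\sigma\operatorname{tr}\bar Z$ by the right side of the theorem. The claim follows from (12), since $e^{-\sigma t}\ge e^{-1}$ on $[0,T]$. The sum in the bound tends to zero by dominated convergence. ∎

## 5. Examples

### 5.1 A divergent random spiral

We prove Theorem 3(1) by replacing the steady rotation in the spiral of Tsitsiklis and Van Roy with a biased random walk.

*The kernels.* Let $\tau=\tan\beta>0$, and factor $A$ as in (4). Choose orthonormal $y_1,y_2$ with $Ny_2=\tau y_1$ and $Ny_1=-\tau y_2$. Put $f_i=H^{-1/2}y_i$ and $\mathcal F'=H^{-1/2}\{y_1,y_2\}^\perp$. Then
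$$\langle f_i,Af_i\rangle=1,\qquad\langle f_1,Af_2\rangle=\tau=-\langle f_2,Af_1\rangle,$$
and $\langle f_i,Av\rangle=\langle v,Af_i\rangle=0$ for $v\in\mathcal F'$. Let $\Pi'$ be the orthogonal projection onto $\mathcal F'$, and define
$$K(\varphi)=f_\varphi\otimes f_\varphi+\Pi',\qquad f_\varphi=f_1\cos\varphi+f_2\sin\varphi.$$
This kernel has rank $d-1$ and depends only on $\varphi$ modulo $\pi$.

Write $e=xf_1+yf_2+v$ with $v\in\mathcal F'$, and use the rotating coordinates $a+ib=e^{-i\varphi}(x+iy)$. The flow $\dot e=-K(\varphi)Ae$ decouples, and its planar part is
$$\dot a=-(a+\tau b),\qquad\dot b=0. \tag{17}$$

*The resets.* Let $\Delta=\pi/n$, with $n\ge3$ so large that $q=\tan\theta\tan\Delta\le1$. Take $n$ distinct anchors in $\mathbb R^{d-1}$, and a smooth compactly supported model whose kernel at the $j$-th anchor is $K(j\Delta)$. The mean kernel is $\frac12(f_1\otimes f_1+f_2\otimes f_2)+\Pi'$, which is positive definite.

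Let $J$ move $j$ to $j\pm1$ modulo $n$ with probabilities $(1\pm q)/2$. Then $I-J$ is normal, with eigenvalues $1-\cos2k\Delta-iq\sin2k\Delta$. Its gap is positive, and the tangent of its angle is $q\cot\Delta=\tan\theta$.

*The second moments.* A reset multiplies $(a+ib)^2$ by $e^{\mp2i\Delta}$ and preserves $a^2+b^2$. With $\varepsilon=2\nu\sin^2\Delta$, the resets therefore contribute $-\varepsilon(1+i\tan\theta)\,\mathbb E(a+ib)^2$ to the derivative of $\mathbb E(a+ib)^2$. The vector $\xi=(\mathbb Ea^2,\mathbb Eab,\mathbb Eb^2)^\top$ satisfies
$$\dot\xi=\left[\begin{pmatrix}-2&-2\tau&0\\0&-1&-\tau\\0&0&0\end{pmatrix}+\frac\varepsilon2\begin{pmatrix}-1&2\tan\theta&1\\-\tan\theta&-2&\tan\theta\\1&-2\tan\theta&-1\end{pmatrix}\right]\xi.$$

At $\varepsilon=0$, the eigenvalue $0$ is simple, with right eigenvector $(\tau^2,-\tau,1)^\top$ and left eigenvector $(0,0,1)$. For small $\varepsilon$ it moves to
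$$\frac\varepsilon2(\tau^2+2\tau\tan\theta-1)+O(\varepsilon^2)=-\frac{\varepsilon\eta}2+O(\varepsilon^2).$$
This is the same $\eta$ as in Lemma 4. By (5), it is negative when $2\beta+\theta>\pi/2$.

The initial vector is $\frac12(x_0^2+y_0^2)(1,0,1)^\top$. For small $\varepsilon$ it has a nonzero unstable component unless $x_0=y_0=0$. Hence $\mathbb E\|e_t\|^2$ grows exponentially. ∎

When $0<\beta<\pi/4$, the same kernels give convergence under independent resets, by Theorem 1. The order in which they are visited therefore decides stability, and no norm is nonincreasing along all of their flows.

### 5.2 Single layer neural networks

Consider a network of $N$ units whose parameters are independent under $\pi$. For tanh units with biases on a compact $\mathcal S$, drawn from a density with bounded support, the kernels $K_u$ are uniformly bounded. The mean kernel is injective by analyticity and universal approximation, already for $N=1$. Theorems 1 and 6 use only the kernels at the anchors, so they apply to these networks.

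| Reset rule | $\theta$ | $g$ | Condition (A) |
|---|---|---|---|
| Redraw the whole network | $0$ | $1$ | $\beta<\pi/4$ |
| Redraw one uniformly chosen unit | $0$ | $1/N$ | $\beta<\pi/4$ |
| Redraw the oldest unit | $\frac\pi2-\frac\pi{N+1}$ | $1-\cos\frac\pi{N+1}$ | $\beta<\frac\pi{2N+2}$ |

In the second row, $J$ is an average of conditional expectations, and the gap follows from the Efron–Stein inequality.

In the third row, list the units by age. On mean-zero functions, $J$ is a contraction with $J^N=0$, so its numerical radius is at most $\cos\frac\pi{N+1}$ (Haagerup and de la Harpe, 1992). On sums of functions of single units it acts as a truncated shift, whose numerical range is the full disc of that radius. Thus the guarantee from (A) is independent of the width for random replacement, but deteriorates with the width for replacement by age.

### 5.3 Critical discount factors

The map $z\mapsto(1-\gamma z)/(1-\gamma\lambda z)$ sends the unit disc onto the disc with diameter $\big[\frac{1-\gamma}{1-\gamma\lambda},\frac{1+\gamma}{1+\gamma\lambda}\big]$. By von Neumann's inequality, this disc contains the numerical range of $A$. Hence
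$$\sin\beta\le\frac{\gamma(1-\lambda)}{1-\gamma^2\lambda}. \tag{18}$$
Deterministic cycles of increasing length approach equality, since their eigenvalues fill the unit circle. A small holding probability makes them aperiodic.

For reversible resets, Theorem 1 therefore applies to every finite MRP when the right side of (18) is below $1/\sqrt2$. When it is above $1/\sqrt2$, Theorem 3(2) gives an almost surely divergent example. For TD(0) and resets of angle $\theta$, the critical discount factor for mean-square convergence is
$$\gamma_c(\theta)=\sin\Big(\frac\pi4-\frac\theta2\Big).$$

The experiments of Agazzi and Lu use the cyclic walk that holds with probability $1/2$. For this chain and $\lambda=0$ we have $\sin\beta\le\gamma/(2-\gamma)$. Reversible resets then satisfy (A) for every cycle length if $\gamma<2\sqrt2-2\approx0.828$. On the three-state chain of the original spiral, $\tan\beta=\sqrt3\gamma/(4-\gamma)$, so $\beta<\pi/6$. There, all resets with $\theta\le\pi/6$ satisfy (A) for every discount factor.

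## 6. Conclusions and future work

A lazy model with a fixed number of trainable parameters can learn the exact value function if its tangent space is moved. Whether every such motion is safe depends on the irreversibility of the environment and on that of the resets, through the single inequality $2\beta+\theta<\pi/2$. Reversible environments satisfy it for all resets. At the other extreme, steadily turning features have $\theta$ close to $\pi/2$ and can destabilize any irreversible finite environment.

Our analysis concerns the expected TD dynamics. The resets are independent of the TD error, and the frozen increments must be stored. It does not cover features that are themselves learned by TD, as in the mean-field regime.

Several questions remain open. We have not treated the boundary case $2\beta+\theta=\pi/2$. For $\theta>0$ we proved sharpness in mean square only, and the threshold for almost sure convergence may be larger. On infinite state spaces, we do not know whether the last iterate converges, or whether the assumption on $e_0$ in Theorem 6 can be removed.

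## References

- A. Agazzi and J. Lu. Temporal-difference learning with nonlinear function approximation: lazy training and mean field regimes. *MSML*, 2021. arXiv:1905.10917.
- W. Arendt, C. Batty, M. Hieber and F. Neubrander. *Vector-valued Laplace Transforms and Cauchy Problems*. Birkhäuser, 2nd ed., 2011.
- A. Axelsson, S. Keith and A. McIntosh. Quadratic estimates and functional calculi of perturbed Dirac operators. *Invent. Math.* 163, 2006.
- M. Benaïm, S. Le Borgne, F. Malrieu and P.-A. Zitt. On the stability of planar randomly switched systems. *Ann. Appl. Probab.* 24, 2014.
- D. Brandfonbrener and J. Bruna. Geometric insights into the convergence of nonlinear TD learning. *ICLR*, 2020.
- Q. Cai, Z. Yang, J. D. Lee and Z. Wang. Neural temporal-difference and Q-learning provably converge to global optima. arXiv:1905.10027, 2019.
- S. Cayci, S. Satpathi, N. He and R. Srikant. Sample complexity and overparameterization bounds for temporal difference learning with neural network approximation. arXiv:2103.01391, 2021.
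- L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
- O. Costa, M. Fragoso and M. Todorov. *Continuous-Time Markov Jump Linear Systems*. Springer, 2013.
- B. Dai et al. Scalable kernel methods via doubly stochastic gradients. *NeurIPS*, 2014.
- S. Dohare et al. Loss of plasticity in deep continual learning. *Nature* 632, 2024.
- A. Frommer and D. Szyld. On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations. *Numer. Algorithms* 92, 2023.
- R. Gower and P. Richtárik. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.* 36, 2015.
- M. Griebel and P. Oswald. Stochastic subspace correction in Hilbert space. *Constr. Approx.* 48, 2018.
- U. Haagerup and P. de la Harpe. The numerical radius of a nilpotent operator on a Hilbert space. *Proc. Amer. Math. Soc.* 115, 1992.
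- T. Kato. *Perturbation Theory for Linear Operators*. Springer, 2nd ed., 1980.
- E. Nikishin et al. Deep reinforcement learning with plasticity injection. *NeurIPS*, 2023.
- Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.
- H. Settai, T. Kozuno and S. Ito. On the convergence of semi-gradient TD: a mean field perspective. arXiv:2610.20014, 2026.
- G. Sokar, R. Agarwal, P. S. Castro and U. Evci. The dormant neuron phenomenon in deep reinforcement learning. *ICML*, 2023.
- S. Tosatto, M. Pirotta, C. D'Eramo and M. Restelli. Boosted fitted Q-iteration. *ICML*, 2017.
- J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* 42, 1997.
- D. Wang, W. Chen, S. Z. Khong and L. Qiu. On the phases of a complex matrix. *Linear Algebra Appl.* 593, 2020.
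- Y. Zhang, Q. Cai, Z. Yang, Y. Chen and Z. Wang. Can temporal-difference and Q-learning learn representation? A mean-field theory. *NeurIPS*, 2020.

## Appendix A. Supplementary proofs for Section 3

### A.1 Proof of Lemma 5

The conclusion holds for $\sigma>\|\mathcal G\|$. Suppose it holds at some $\sigma>\sigma_1$, and write $R=(\sigma+\mathcal G)^{-1}$.

Every $X\in\mathcal H$ is a difference $X_+-X_-$ of elements of $\mathcal H_+$ of norm at most $\|X\|$. Since $R$ preserves $\mathcal H_+$, the hypothesis gives $\|R\|\le2M$. For $0<\delta\le1/(4M)$ we therefore have
$$(\sigma-\delta+\mathcal G)^{-1}=\sum_{k\ge0}\delta^kR^{k+1},$$
and this operator preserves $\mathcal H_+$.

By self-duality, $e^{-t\mathcal G^*}$ also preserves $\mathcal H_+$. Iterating (11) and using Tonelli's theorem, we get
$$\langle G,R^{k+1}X\rangle=\int_0^\infty\frac{t^k}{k!}\,e^{-\sigma t}\langle G,e^{-t\mathcal G}X\rangle\,dt\qquad(G,X\in\mathcal H_+).$$
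Multiplying by $\delta^k$ and summing gives (11) at $\sigma-\delta$. Finitely many such steps reach any point of $[\sigma_1,\infty)$. ∎

### A.2 Proof of Theorem 2

Let $\Phi(t,s)$ be the propagator of (3), and set $\omega=\rho/4$. By Theorem 1 and stationarity, $\mathbb E\|\Phi(j+k,j)\|^2=O(e^{-\rho k})$ uniformly in $j$. Hence
$$\sum_{j,k\ge0}e^{-\omega j/2}e^{2\omega k}\|\Phi(j+k,j)\|^2$$
has finite mean. Over a time interval of length at most one, the propagator has norm at most $e^{2\Lambda}$. So there is an almost surely finite $\Xi\ge1$ with
$$\|\Phi(t,s)\|\le\Xi\,e^{\omega s/4}e^{-\omega(t-s)}\qquad(t\ge s\ge0).$$
Let $\underline s$ be the last reset time not exceeding $s$. Almost surely $\underline s/s\to1$, so
$$\mathcal I=\int_0^\infty e^{\omega s/4-\omega\underline s}\,ds<\infty.$$

Now let $e_t$ be the error of the nonlinear dynamics (2). We may assume $e_0\ne0$. Consider the maximal interval on which the solution exists and
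$$\|e_t\|\le2\Xi\|e_0\|e^{-\omega t},\qquad|w(t)-u_t|\le1. \tag{19}$$
On this interval, $\|DV_{w(t)}\|\le\Lambda_1:=\sqrt\Lambda+L$. Integrating (2) from the last reset gives
$$|w(t)-u_t|\le\frac{2\Lambda_1}\alpha\int_{\underline t}^t\|e_s\|\,ds\le\frac{4\Lambda_1\Xi\|e_0\|}{\omega\alpha}\,e^{-\omega\underline t}.$$
Also $\|K_{w(t)}-K_{u_t}\|\le2\Lambda_1L|w(t)-u_t|$. Variation of constants in $\dot e=-K_{u_t}Ae-(K_{w(t)}-K_{u_t})Ae$ yields
$$\|e_t\|\le\Xi\|e_0\|e^{-\omega t}\Big(1+\frac{32\Lambda_1^2L\,\Xi^2\,\mathcal I\,\|e_0\|}{\omega\alpha}\Big).$$
When $\alpha/\|e_0\|$ exceeds a finite random constant, these estimates strictly improve both inequalities in (19). The maximal interval is therefore $[0,\infty)$. ∎

### A.3 Proof of Theorem 3(2)

Here $\tau>1$. Use the kernels $K(0)$ and $K(\pi/2)$ of Section 5.1, and choose between them by a fair coin at each reset. Their mean is positive definite. By (17), the two planar flows are
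$$\dot x=-(x+\tau y),\quad\dot y=0,\qquad\text{and}\qquad\dot x=0,\quad\dot y=-(y-\tau x).$$
Assume $x_0y_0\neq0$. The maximal intervals on which the anchor is constant have independent exponential lengths $\ell_k$ of rate $\nu/2$.

Let $z_k$ be the value of the moving coordinate at the end of the $k$-th interval. Let $z_{-1}$ and $z_0$ be the initial values of the moving and the fixed coordinate. Then
$$z_k=e^{-\ell_k}z_{k-2}\pm(1-e^{-\ell_k})\tau z_{k-1}=\pm\tau z_{k-1}\,(1-\chi_ke^{-\ell_k}),$$
where $\chi_k$ is determined by the earlier intervals. Since $\ell_k$ has a density, almost surely no $z_k$ vanishes.

Let $\zeta_k=\log^-|1-\chi_ke^{-\ell_k}|$, where $\log^-=\max\{-\log,0\}$. This is zero if $\chi_k\le0$. The density of $\ell_k$ is at most $\nu/2$, so for $j=1,2$,
$$\mathbb E[\zeta_k^j\mid\text{past}]\le\frac\nu2I_j,\qquad I_j:=\int_{\mathbb R}\big(\log^-|1-e^s|\big)^j\,ds<\infty.$$
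The strong law for martingale differences with bounded variances gives
$$\liminf_{k\to\infty}\frac1k\log|z_k|\ge\log\tau-\frac\nu2I_1\qquad\text{almost surely}.$$
The right side is positive for small $\nu$. One coordinate equals $z_k$ throughout the $(k+1)$-th interval, and the number of intervals up to time $t$ is asymptotic to $\nu t/2$. Hence $\|e_t\|$ grows exponentially almost surely. ∎

## Appendix B. Supplementary proofs for Section 4

**Proof of Lemma 7.** The first bound uses the standard resolvent estimate for the product of a self-adjoint and an accretive operator (compare Axelsson, Keith and McIntosh, 2006).

Put $\beta_0=\arcsin\gamma_\lambda$ and $\delta=(\pi/2-\beta_0)/2$. Let $z\ne0$ satisfy $|\arg z|\le\pi/2+\delta$, and suppose that $(z+\bar KA)v=f$ in the complexification of $\mathcal F$. Pairing with $Av$ gives
$$z\langle v,Av\rangle+\langle\bar KAv,Av\rangle=\langle f,Av\rangle.$$
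The second term is nonnegative. The argument of the first has absolute value at most $\pi/2+\delta+\beta_0=\pi-\delta$. By (1),
$$m\sin\delta\,|z|\,\|v\|\le2\|f\|.$$

The operator $z+\bar KA$ is invertible for large $|z|$, and this estimate extends invertibility to the whole sector. Thus $-\bar KA$ generates a bounded analytic semigroup (Kato, 1980, §IX.1.6), with a bound depending only on $m$.

For the second bound, write $U_t\bar K^{1/2}f=\bar K^{1/2}f_t$, where $\dot f_t=-\bar K^{1/2}A\bar K^{1/2}f_t$ and $f_0=f$. By (1),
$$\frac d{dt}\|f_t\|^2\le-2m\|\bar K^{1/2}f_t\|^2.$$
Integrating in time proves the claim. ∎
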